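\documentclass[aps,pre,reprint,longbibliography]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Dfit}{D_{\mathrm{fit}}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{Entropy Production Limits the Visibility of Bounded Hidden Markov Forcing}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Spectral theory predicts that a weak hidden force of amplitude $\lambda$ reveals itself at a Kullback--Leibler rate of order $\lambda^4$, and that refitting cancels this term when the hidden and intrinsic timescales coincide. We determine how far an observer who uses the whole trajectory can improve on these predictions. The force is $\lambda$ times a centered function, bounded by one, of a stationary Markov process with time-even variables. It acts without feedback on a diffusion with unit noise. If this function has power spectrum at most $S$ and the hidden process produces entropy at rate $\sigma$, we prove that the information rate is at most $S\lambda^4/8+3(\sigma S^2)^{1/3}\lambda^{8/3}$. Capped at the trivial value $\lambda^2/2$, the bound is attained up to a universal factor for all $\lambda$, $S$ and $\sigma$. At equilibrium, the quartic law holds for every ergodic driver with a given covariance if and only if that covariance is integrable. The record is then asymptotically indistinguishable from a Gaussian-driven one over times of order $\lambda^{-4}$, and coalescence is dark to every test on that scale. Out of equilibrium, we construct a driver with finite $\sigma$ and an exactly coalescent spectrum that is detected in time $\lambda^{-8/3}$, up to logarithms, and this exponent is optimal. The underlying inequality limits forecasting: at lead time $t$, no predictor explains more variance than $2S/t+(16\sigma S^2/3t)^{1/3}$.
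\end{abstract}
\maketitle

\section{Introduction}

Unresolved degrees of freedom usually enter a reduced model as a random force with a prescribed spectrum \cite{Hasselmann}. The spectrum is a very incomplete description of the machinery behind that force. The machinery may be nonlinear, may switch between regimes, and may consume free energy \cite{Seifert,Roldan}. Whether any of this affects our ability to notice the force is a basic question for inference from partial observations.

Bi, Zhang and Calhoun \cite{BZC} analyzed the spectral side of the question in a solvable Gaussian model. A hidden force of amplitude $\lambda$ separates the data from the best one-pole fit at a rate $C\lambda^4$, so detection takes a time of order $\lambda^{-4}$ or more. The coefficient $C$ vanishes when the force has the same relaxation time as the observed variable, a regime they call spectrally dark. They leave open both a theorem for nonlinear or non-Gaussian hidden dynamics and an impossibility statement covering all tests.

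These gaps matter because a Gaussian force is the least visible additive force with a given spectrum. A spectral calculation therefore bounds the available information only from below. Weak-signal expansions are known for a fixed number of observations \cite{PrelovVerdu,GSV} and for a fixed finite hidden chain \cite{Zuk,HanMarcus}. They do not control a record whose length diverges as $\lambda\to0$ when the environment has arbitrarily slow modes.

We show that the missing upper bound is thermodynamic. We consider a bounded force with a bounded spectrum, generated by an autonomous Markov process whose variables are even under time reversal. Theorem~\ref{thm:main} gives the largest possible information rate, up to a universal factor, in terms of the coupling, the height of the spectrum and the entropy production of the hidden process. The smallest possible onset exponent is $4$ at equilibrium and $8/3$ at finite entropy production. Without a bound on dissipation it can be arbitrarily close to $2$. Theorem~\ref{thm:eq} identifies exactly the covariances for which all bounded ergodic equilibrium drivers obey the quartic law. Theorem~\ref{thm:dark} shows that, in this class, coalescence at equilibrium hides the force from every test on the quartic timescale, while finite dissipation can expose a force with the very same spectrum polynomially sooner. The bounds on information follow from a limit on forecasting (Theorem~\ref{thm:forecast}), which involves no weak coupling and applies to any bounded observable with a bounded spectrum.

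\section{Driven Model and Forecasting Mechanism}

We work in continuous time. The observed state lies in a Euclidean space of any dimension and obeys
\begin{equation}
dX_t=b(X_t)\,dt+\lambda\,g(X_t)F_t\,dt+dW_t .
\label{eq:model}
\end{equation}
Here $X_0$ is fixed, $\lambda>0$, $W$ is a standard Brownian motion, and $b,g$ are Lipschitz vector fields with $|g|\le1$.

A \emph{driver} is a stationary measurable Markov process $Z$ on a standard Borel space, independent of $W$, together with a force
\begin{equation}
F_t=f(Z_t),\qquad |f|\le1,\qquad \E F_t=0 .
\end{equation}
We assume that the transition semigroup $P_t$ is strongly continuous on $L^2$ of the stationary law, with norm $\|\cdot\|$. No mixing rate or bound on the number of states is imposed. The covariance and spectrum are
\begin{equation}
K(t)=\E F_0F_t=\frac1{2\pi}\int S_F(\omega)e^{i\omega t}\,d\omega .
\end{equation}

The entropy production rate $\sigma\in[0,\infty]$ is the least constant such that, for all $T$,
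\begin{equation}
\KL\bigl((Z_t)_{t\le T}\,\big\|\,(Z_{T-t})_{t\le T}\bigr)\le\sigma T .
\label{eq:sigma}
\end{equation}
For time-even variables, as in chemical networks and overdamped Langevin systems, this is the thermodynamic entropy production \cite{Seifert}. \emph{Equilibrium} means $\sigma=0$, that is, detailed balance of the driver.

Let $\PP_T$ be the law of the record $(X_t)_{t\le T}$ and $\QQ_T$ its law without forcing. In the \emph{additive} case, with $X$ scalar and $g=1$, the record is equivalent to
\begin{equation}
Y_t=\lambda\int_0^tF_u\,du+W_t .
\end{equation}
The information rate
\begin{equation}
D(\lambda)=\lim_{T\to\infty}T^{-1}\KL(\PP_T\|\QQ_T)
\label{eq:D}
\end{equation}
then depends only on the driver. A Gaussian force with the same spectrum has the Whittle rate
\begin{equation}
\frac1{4\pi}\int\bigl[\lambda^2S_F-\log(1+\lambda^2S_F)\bigr]d\omega
\le\frac{\lambda^4}2\int_0^\infty K^2dt .
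\label{eq:whittle}
\end{equation}
This is at most $S\lambda^4/4$ if $S_F\le S$. Anything larger than quartic must therefore come from structure that the spectrum does not record.

The relevant structure is predictability. Define
\begin{equation}
\theta(t)=\|P_tf\|^2=\E\bigl(\E[F_t\mid Z_0]\bigr)^2 ,
\end{equation}
the variance explained at lead time $t$ by a forecaster who knows the complete hidden state.

\begin{proposition}
\label{prop:filter}
For every driver, every system \eqref{eq:model} and all $\lambda,T>0$,
\begin{equation}
\frac{\KL(\PP_T\|\QQ_T)}{T}\le\frac{\lambda^4}{2}\int_0^\infty e^{-\lambda^2t}\,\theta(t)\,dt .
\label{eq:filter}
\end{equation}
\end{proposition}

An observer learns about the hidden state slowly, and the evidence accumulates only for as long as it remains useful for prediction. At equilibrium $P_t$ is self-adjoint, so $\theta(t)=K(2t)$ and the spectrum fixes the predictability. Away from equilibrium, a force can remain predictable long after its covariance has decayed. The next section shows how much dissipation this requires.

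\section{Thermodynamic Detectability Law}

\begin{theorem}
\label{thm:forecast}
Suppose a driver has $S_F\le S$ and entropy production at most $\sigma<\infty$. For all $t>0$,
\begin{align}
\theta(t)&\le K(2t)+\sqrt{2\sigma t\,\theta(t)},
\label{eq:short}\\
t\,\theta(t)^3&\le2S\,\theta(t)^2+\tfrac{16}{3}\sigma S^2 .
\label{eq:long}
\end{align}
In particular,
\begin{equation}
\theta(t)\le\frac{2S}{t}+\Bigl(\frac{16\sigma S^2}{3t}\Bigr)^{1/3}.
\label{eq:cube}
\end{equation}
\end{theorem}

Combining these inequalities with Eq.~\eqref{eq:filter} gives the upper half of the main result. Put
\begin{equation}
\mathcal B=\min\Bigl\{\frac{\lambda^2}{2},\ \frac{S\lambda^4}{8}+3(\sigma S^2)^{1/3}\lambda^{8/3}\Bigr\}.
\label{eq:B}
\end{equation}

\begin{theorem}
\label{thm:main}
Let $\lambda,S>0$ and $0\le\sigma<\infty$.

(i) For every driver with $S_F\le S$ and entropy production at most $\sigma$, every system \eqref{eq:model} and every $T$,
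\begin{equation}
\KL(\PP_T\|\QQ_T)\le\mathcal B\,T .
\label{eq:main}
\end{equation}

(ii) Some ergodic driver within these bounds, which may depend on $(\lambda,S,\sigma)$, has $D(\lambda)\ge c\,\mathcal B$, where $c>0$ is universal. The coefficient $1/8$ in Eq.~\eqref{eq:B} cannot be lowered.
\end{theorem}

By Pinsker's inequality, any test whose two error probabilities sum to at most $1/2$ needs $T\ge1/(2\mathcal B)$. For fixed $S$ and $\sigma$, the smallest detectable coupling is thus at least of order $T^{-1/4}$ at equilibrium and $T^{-3/8}$ out of equilibrium.

The drivers in part (ii) explain the exponent. Let a noisy clock be active for a fraction $p$ of the time, with a frequency redrawn from a band of width $\Omega$ in each episode. Averaging over episodes flattens the spectral lines, so $S\sim p/\Omega$. If the clock keeps its phase for a time $\lambda^{-2}$, the observer can follow it, and $D\sim p\lambda^2$. That coherence costs $\sigma\sim p\Omega^2/\lambda^2$. Eliminating $\Omega$ gives $p\sim(\sigma S^2\lambda^2)^{1/3}$. Part (i) says that no Markov architecture turns dissipation into visibility more efficiently, apart from a constant factor.

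Both theorems can be read as lower bounds on hidden dissipation. First,
\begin{equation}
\sigma\ge\frac{\bigl(D(\lambda)-S\lambda^4/8\bigr)_+^3}{27\,S^2\lambda^8}.
\label{eq:certD}
\end{equation}
Second, suppose any forecast made from past data reduces the mean squared error for $F_t$ by $V>2S/t$ relative to the forecast zero. Then $V\le\theta(t)$, so
\begin{equation}
\sigma\ge\frac{3V^2(tV-2S)}{16\,S^2}.
\label{eq:certV}
\end{equation}

\section{Universality at Equilibrium}

At equilibrium we can identify the exact coefficient and approximate the entire law of the record. Let $\GG_T$ be the law obtained by replacing $F$ in Eq.~\eqref{eq:model} with a centered Gaussian process of covariance $K$.

\begin{theorem}
\label{thm:eq}
Let $K$ be the covariance of an ergodic equilibrium driver.

(i) If $\int_0^\infty K\,dt<\infty$, then every such driver satisfies, as $\lambda\to0$,
\begin{gather}
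D(\lambda)=\frac{\lambda^4}{2}\int_0^\infty K(t)^2dt+o(\lambda^4),
\label{eq:quartic}\\
\sup\,T^{-1}\KL(\PP_T\|\GG_T)=o(\lambda^4).
\label{eq:gauss}
\end{gather}
The supremum is over all $T>0$ and all systems \eqref{eq:model}.

(ii) If $\int_0^\infty K\,dt=\infty$, then some ergodic equilibrium driver with covariance $K$ has $D(\lambda)/\lambda^4\to\infty$.
\end{theorem}

The hypothesis in (i) is finiteness of the Green--Kubo integral, the condition of the Kipnis--Varadhan central limit theorem \cite{KV}. By Eq.~\eqref{eq:gauss}, the total variation distance between $\PP_T$ and $\GG_T$ tends to zero for $T=O(\lambda^{-4})$. On the timescale at which the force can first be detected, every statistic behaves as it would under Gaussian forcing. This holds for nonlinear systems and state-dependent couplings as well.

Part (ii) shows that the spectral calculation misplaces the limit of its own validity. If $K(t)\sim t^{-a}$ with $1/2<a\le1$, the rate \eqref{eq:whittle} is still quartic, but the true rate need not be.

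\section{Survival and Breakdown of the Dark Regime}

\subsection{One-pole refitting}

Now let $X$ be the stationary solution of $dX=-\gamma X\,dt+dY$ with $\gamma>0$. This is the continuous-time form of the benchmark in Ref.~\cite{BZC}. Let $\Dfit(\lambda)$ be the smallest relative entropy rate from $X$ to an unforced stationary Ornstein--Uhlenbeck (OU) process with unit noise and any rate $\tilde\gamma>0$. Write $\hat K=\int_0^\infty e^{-\gamma t}K(t)\,dt$.

\begin{proposition}
\label{prop:fit}
For every driver, the best rate is $\tilde\gamma=\gamma/(1+2\lambda^2\hat K)$, and
\begin{equation}
\Dfit(\lambda)=D(\lambda)-\frac{\gamma\hat K^2\lambda^4}{1+2\lambda^2\hat K}.
\label{eq:fit}
\end{equation}
The relative entropy from a record of length $T$ to this fit is at most $\lambda^2\hat K+T\Dfit(\lambda)$.
\end{proposition}

Under Theorem~\ref{thm:eq}(i) it follows that $\Dfit=C\lambda^4+o(\lambda^4)$, with
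\begin{equation}
C=\frac12\min_{v\in\mathbb R}\int_0^\infty\bigl(K(t)-ve^{-\gamma t}\bigr)^2dt .
\end{equation}
This is the tangent projection of Ref.~\cite{BZC}, now valid for the full non-Gaussian path law. For $K(t)=ve^{-\alpha|t|}$ it equals $v^2(\alpha-\gamma)^2/[4\alpha(\alpha+\gamma)^2]$. Equation~\eqref{eq:fit} also shows that refitting never removes more than a quartic term.

\subsection{Exact coalescence}

\begin{theorem}
\label{thm:dark}
Consider ergodic drivers with $K(t)=\frac12e^{-\gamma|t|}$, so that $C=0$. Keep the driver fixed and let $\lambda\to0$.

(i) If $\sigma=0$, then $\Dfit=o(\lambda^4)$. For $T=O(\lambda^{-4})$, the total variation distance between the record and its OU fit tends to zero.

(ii) If $\sigma<\infty$, then $\Dfit=O(\lambda^{8/3})$, and this distance tends to zero for $T=o(\lambda^{-8/3})$.

(iii) There is such a driver with $\sigma<\infty$ and a constant $c'>0$ for which
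\begin{equation}
\Dfit(\lambda)\ge\frac{c'\,\lambda^{8/3}}{\log^{2/3}(1/\lambda)}
\label{eq:bright}
\end{equation}
for all small $\lambda$. On records of length $\lambda^{-8/3}\log^6(1/\lambda)$, an explicit test detects it with probability tending to one, and the false-alarm probability tends to zero under every OU law of the fitted family.
\end{theorem}

The driver in (iii) is again an ensemble of clocks. Their damping rates and frequencies are the real and imaginary boundary values of one analytic function on the unit disk. The mean value property then makes the averaged covariance a single exponential, with no trace of oscillation. The force $F$ is also invariant in law under time reversal. Neither its spectrum nor its arrow of time reveals that the driver dissipates, whereas Eq.~\eqref{eq:certD} does.

A variant of this construction has the same covariance and an onset exponent arbitrarily close to $2$ (Appendix~\ref{app:dark}). By (ii), it must have infinite entropy production.

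\section{Discussion}

For bounded autonomous drivers, the quartic law and the dark regime rest on a physical assumption. Under detailed balance, ergodicity and an integrable covariance, they are limits on all inference on the quartic timescale. Without detailed balance, the same spectrum is compatible with polynomially earlier detection, and entropy production determines how much earlier. A single observed channel can therefore certify hidden dissipation through excess predictability. This complements the two-channel Gaussian witness of Ref.~\cite{BC}.

The scope of the results should be kept in view. Any fixed irreducible finite-state driver has an integrable $\theta$, so Eq.~\eqref{eq:filter} returns it to $D=O(\lambda^4)$ at sufficiently weak coupling. The exponent $8/3$ describes the worst case at a given coupling, or a fixed environment with arbitrarily slow modes. We have not treated feedback on the driver or general unbounded forces. For drivers with momenta, the quantity in Eq.~\eqref{eq:sigma} differs from the thermodynamic entropy production. The best constant in the second term of Eq.~\eqref{eq:B} and the logarithms in Theorem~\ref{thm:dark} remain undetermined.

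\clearpage
\onecolumngrid
\appendix

\section*{Appendix Contents}
\begin{itemize}
\item Appendix A: Overview and Relation to Earlier Work
\item Appendix B: From Forecasts to Relative Entropy
\item Appendix C: Proof of the Thermodynamic Bounds
\item Appendix D: Gaussian Universality of Equilibrium Drivers
\item Appendix E: Switching Drivers and Sharpness
\item Appendix F: Proof of the Coalescence Theorem
\end{itemize}

\section{Overview and Relation to Earlier Work}

The quartic onset, its projection coefficient and the dark regime come from Ref.~\cite{BZC}. In information theory, Pinsker, Prelov and Verd\'u studied the leading, order $\lambda^2$, behavior of information rates for weak stationary signals \cite{PPV}. The next order is known in fixed dimension \cite{PrelovVerdu,GSV}. Series expansions and analyticity are known for the entropy rate of finite hidden Markov chains \cite{Zuk,HanMarcus}. Theorem~\ref{thm:eq} obtains the order $\lambda^4$ for bounded ergodic reversible drivers on general state spaces, under a covariance condition that cannot be weakened.

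The closest thermodynamic results bound the asymmetry of cross-correlations \cite{Ohga}, correlation times \cite{DGS}, spectral peaks \cite{Dechant} and oscillations of correlation functions \cite{Shiraishi}. They concern second-order statistics of chosen observables. For a scalar force, such statistics cannot separate the driver of Theorem~\ref{thm:dark}(iii) from an equilibrium one. Waiting times can reveal dissipation in time-symmetric signals \cite{Skinner}, and the cost of a precise clock is well understood \cite{Barato}. We use that cost in the lower bounds. The thermodynamics of prediction in Ref.~\cite{Still} concerns dissipation in the system that predicts, while Theorem~\ref{thm:forecast} concerns the system being predicted. To our knowledge, Eqs.~\eqref{eq:long} and \eqref{eq:main} and the exponents $1/3$ and $8/3$ are new.

Three tools are borrowed. Appendix~\ref{app:filter} uses the classical innovation formulas \cite{FKK,LS}. Lemma~\ref{lem:current} is a version of the entropic bound on currents \cite{SST,DS}. The passage from a functional inequality to polynomial decay follows the method of Nash and Liggett \cite{Nash,Liggett}.

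Throughout the appendices, $s=\lambda^2$.

\section{From Forecasts to Relative Entropy}
\label{app:filter}

\subsection{Filtering identities}

Let $\cX_t$ be the filtration of $X$, and put $dY=dX-b(X)\,dt$, $g_t=g(X_t)$ and $m_t=\E[F_t\mid\cX_t]$. We use the following standard facts (Ref.~\cite{FKK}; Ref.~\cite{LS}, Chaps.~7 and 8). The innovation $dB=dY-\lambda g_tm_t\,dt$ is a Brownian motion in the filtration $\cX_t$. The laws $\PP_T$ and $\QQ_T$ are equivalent, with
\begin{equation}
\log\frac{d\PP_T}{d\QQ_T}=\lambda\int_0^Tm_t\,g_t\cdot dY_t-\frac s2\int_0^Tm_t^2|g_t|^2dt .
\label{eq:girsanov}
\end{equation}
For a bounded function $\xi$ of the hidden path,
\begin{equation}
d\,\E[\xi\mid\cX_u]=\lambda\Cov(\xi,F_u\mid\cX_u)\,g_u\cdot dB_u .
\label{eq:fkk}
\end{equation}
The same statements hold for a Gaussian force $G$, with $\xi=G_t$. Equation~\eqref{eq:girsanov} gives
\begin{equation}
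\KL(\PP_T\|\QQ_T)=\frac s2\int_0^T\E\bigl[m_t^2|g_t|^2\bigr]dt\le\frac{sT}2 .
\label{eq:KLm}
\end{equation}
In the additive case, stationarity and martingale convergence show that $\E m_t^2$ increases to $\E m^2$, where $m$ is the conditional mean of $F_0$ given all past increments of $Y$. Hence the limit \eqref{eq:D} exists and
\begin{equation}
D(\lambda)=\frac s2\,\E m^2=\sup_T\,T^{-1}\KL(\PP_T\|\QQ_T).
\label{eq:sup}
\end{equation}

\subsection{Proof of Proposition~\ref{prop:filter}}

Let $h$ be bounded and centered. Fix $t$ and put $N_u=\E[h(Z_t)\mid\cX_u]$ for $u\le t$, so that $N_0=0$. The record up to time $u$ is a function of $Z$ and $W$ up to time $u$. The Markov property therefore allows us to replace $h(Z_t)$ by $(P_{t-u}h)(Z_u)$, both in $N_u$ and in the covariance in Eq.~\eqref{eq:fkk}. The conditional variance of $F_u$ is at most one, so the Cauchy--Schwarz inequality gives
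\begin{equation}
\E\bigl[\Cov(h(Z_t),F_u\mid\cX_u)^2\bigr]\le\|P_{t-u}h\|^2-\E N_u^2 .
\label{eq:covbound}
\end{equation}
By the It\^o isometry, $\frac{d}{du}\E N_u^2\le s(\|P_{t-u}h\|^2-\E N_u^2)$ for almost every $u$. Integration yields
\begin{equation}
\E\bigl(\E[h(Z_t)\mid\cX_t]\bigr)^2\le s\int_0^\infty e^{-sr}\|P_rh\|^2dr=:\eta_s(h)^2 .
\label{eq:eta}
\end{equation}
Take $h=f$ and insert the result in Eq.~\eqref{eq:KLm}. \qed

\section{Proof of the Thermodynamic Bounds}

Let $L$ be the $L^2$ generator of $P_t$. On its domain, define $\cE(u,v)=-\frac12(\langle u,Lv\rangle+\langle v,Lu\rangle)$ and $\cE(u)=\cE(u,u)$. This symmetric form is nonnegative, so it obeys the Cauchy--Schwarz inequality.

\subsection{The irreversible part of the generator}

\begin{lemma}
\label{lem:current}
If $u,v$ lie in the domain of $L$ and $|v|\le1$, then
$|\langle v,Lu\rangle-\langle u,Lv\rangle|\le2\sqrt{\sigma\,\cE(u)}$.
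\end{lemma}

\begin{proof}
For $\tau>0$ put $\Phi=[v(Z_0)+v(Z_\tau)][u(Z_\tau)-u(Z_0)]$. Stationarity gives
\[
\E\Phi=\langle v,P_\tau u\rangle-\langle u,P_\tau v\rangle,
\qquad
\E\Phi^2\le8\langle u,u-P_\tau u\rangle .
\]
Let $q$ and $\bar q$ be the densities of the laws of $(Z_0,Z_\tau)$ and $(Z_\tau,Z_0)$ with respect to their sum. The function $\Phi$ is odd under the exchange, so $\E\Phi=\frac12\int\Phi\,(q-\bar q)$. Also
\[
\int\frac{(q-\bar q)^2}{q+\bar q}\le\frac12\int(q-\bar q)\log\frac q{\bar q}=\KL(q\|\bar q)\le\sigma\tau ,
\]
where the last step uses data processing in Eq.~\eqref{eq:sigma}. The Cauchy--Schwarz inequality now gives $(\E\Phi)^2\le\frac12\sigma\tau\,\E\Phi^2$. Divide by $\tau^2$ and let $\tau\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:forecast}}

Let $R_\kappa=(\kappa-L)^{-1}$ for $\kappa>0$. The spectral bound gives
\begin{equation}
\kappa\|R_\kappa f\|^2+\cE(R_\kappa f)=\langle f,R_\kappa f\rangle
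=\int_0^\infty e^{-\kappa t}K(t)\,dt
=\frac1{2\pi}\int\frac{\kappa\,S_F(\omega)}{\kappa^2+\omega^2}\,d\omega\le\frac S2 .
\label{eq:resolvent}
\end{equation}
For $\tau>0$, put $u_0=\tau^{-1}\int_0^\tau P_rf\,dr$ and $u_t=P_tu_0$. Each $u_t$ lies in the domain of $L$ and satisfies $|u_t|\le1$. Since $P_r$ is a contraction commuting with $R_\kappa$,
\begin{equation}
\|\kappa R_\kappa u_t\|^2\le\kappa S/2\qquad\text{for all }\kappa>0 .
\label{eq:inherit}
\end{equation}
We prove the inequalities with $\theta(t)=\|u_t\|^2$ and $K(t)=\langle u_t,u_0\rangle$. The theorem then follows as $\tau\to0$, because $u_0\to f$ in $L^2$. Note that $\theta'(t)=-2\cE(u_t)$.

\emph{Short lead times.} The function $r\mapsto\langle u_{t+r},u_{t-r}\rangle$ equals $\theta(t)$ at $r=0$ and $K(2t)$ at $r=t$. By Lemma~\ref{lem:current}, its derivative has modulus at most $2\sqrt{\sigma\cE(u_{t+r})}$. Since $\int_0^t\cE(u_{t+r})\,dr\le\theta(t)/2$, the Cauchy--Schwarz inequality proves Eq.~\eqref{eq:short}.

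\emph{Long lead times.} Fix a time with $\theta=\theta(t)>0$, and put
\[
u=u_t,\qquad \kappa=\frac{\theta}{2S},\qquad v=\kappa R_\kappa u .
\]
Then $v$ lies in the domain of $L$, $|v|\le1$ and $-Lv=\kappa(u-v)$. Equation~\eqref{eq:inherit} gives $\|v\|^2\le\theta/4$, so $\langle u,v\rangle\le\theta/2$. Moreover, $\cE(v)=\kappa\langle v,u-v\rangle\le\kappa\theta/4=\theta^2/(8S)$. Lemma~\ref{lem:current} now yields
\[
\frac{\theta^2}{4S}\le\kappa\langle u,u-v\rangle
=\cE(u,v)+\tfrac12\bigl(\langle v,Lu\rangle-\langle u,Lv\rangle\bigr)
\le\sqrt{\cE(u)}\Bigl(\frac{\theta}{\sqrt{8S}}+\sqrt\sigma\Bigr).
\]
Squaring gives $\theta^4\le-\theta'\,(2S\theta^2+16\sigma S^2)$, that is,
\[
\frac d{dt}\Bigl(\frac{2S}{\theta}+\frac{16\sigma S^2}{3\theta^3}\Bigr)\ge1 .
\]
The function $\theta$ is nonincreasing, so it is positive on all of $[0,t]$. Integration proves Eq.~\eqref{eq:long}, which is trivial if $\theta(t)=0$. Finally, let $A_1$ and $A_2$ be the two terms on the right of Eq.~\eqref{eq:cube}. Equation~\eqref{eq:long} reads $A_1/\theta+(A_2/\theta)^3\ge1$, which is impossible if $\theta>A_1+A_2$. \qed

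\subsection{Proof of Theorem~\ref{thm:main}(i)}

Put $\Theta(s)=\int_0^\infty e^{-st}\theta(t)\,dt$ and $y=(\sigma/Ss^2)^{1/3}$. By Proposition~\ref{prop:filter} and Eq.~\eqref{eq:KLm}, it suffices to show that
\begin{equation}
\Theta(s)\le S\bigl(\tfrac14+6y\bigr).
\label{eq:Theta}
\end{equation}
Equations~\eqref{eq:short} and \eqref{eq:resolvent} and the Cauchy--Schwarz inequality give $\Theta\le S/4+\sqrt{2\sigma\Theta}/s$. Hence $\sqrt\Theta\le\sqrt S/2+\sqrt{2\sigma}/s$, and for $y\le1$,
\[
\Theta(s)/S\le\tfrac14+\sqrt2\,y^{3/2}+2y^3\le\tfrac14+4y .
\]
For $y>1$, apply this estimate at $s_*=\sqrt{\sigma/S}=sy^{3/2}$ to get $\Theta(s_*)\le S(\frac14+4)$. Integrating Eq.~\eqref{eq:cube} against $e^{-st}-e^{-s_*t}\ge0$ gives
\[
\Theta(s)-\Theta(s_*)\le3S\log y+(16/3)^{1/3}\,\Gamma(2/3)\,S\,(y-1)\le6S(y-1),
\]
because $(16/3)^{1/3}\Gamma(2/3)<3$. Adding the two bounds proves Eq.~\eqref{eq:Theta}. \qed

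\section{Gaussian Universality of Equilibrium Drivers}

We prove Theorem~\ref{thm:eq}(i). For an ergodic equilibrium driver, the spectral theorem gives
\begin{equation}
K(t)=\int_{(0,\infty)}e^{-\alpha|t|}\mu(d\alpha),\qquad \theta(t)=K(2t),
\label{eq:cm}
\end{equation}
with a finite positive measure $\mu$. It also gives $\|P_th\|\to0$ for every centered $h$. Thus $\eta_s(h)\to0$ as $s\to0$ in Eq.~\eqref{eq:eta}. In this appendix $S=\int_{\mathbb R}K\,dt<\infty$, and $\|\cdot\|_2$ denotes the root mean square under the true law.

\subsection{The optimal filter becomes linear}

Let $C(t,u)=\Cov(F_t,F_u\mid\cX_u)$. By Eq.~\eqref{eq:fkk},
\begin{equation}
m_t=\lambda\int_0^tC(t,u)\,g_u\cdot dB_u .
\label{eq:mrep}
\end{equation}
With $r=t-u$ and the bounded centered function $h_r=fP_rf-K(r)$,
\[
C(t,u)-K(r)=\E[h_r(Z_u)\mid\cX_u]-m_u\,\E[P_rf(Z_u)\mid\cX_u].
\]
Hence $\|C(t,u)-K(r)\|_2\le\eta_s(h_r)+\eta_s(f)$. The same norm is at most $2\sqrt{\theta(r)}$, by Eq.~\eqref{eq:covbound} and $|K(r)|\le\|P_rf\|$. Since $\theta$ is integrable, dominated convergence gives
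\begin{equation}
\int_0^t\|C(t,u)-K(t-u)\|_2^2\,du\le\rho_s^2:=\int_0^\infty\min\bigl\{(\eta_s(h_r)+\eta_s(f))^2,\,4\theta(r)\bigr\}\,dr\longrightarrow0 .
\label{eq:rho}
\end{equation}
The number $\rho_s$ depends only on the driver and on $s$. For $g=1$, Eqs.~\eqref{eq:mrep} and \eqref{eq:rho} show that $\|m_t\|_2/\lambda$ differs from $(\int_0^tK^2)^{1/2}$ by at most $\rho_s$. Letting $t\to\infty$ and using Eq.~\eqref{eq:sup} proves Eq.~\eqref{eq:quartic}.

\subsection{Comparison with the Gaussian filter}

Assume $sS\le1/3$. For the Gaussian force $G$, Bayes' formula multiplies the prior by $\exp(\lambda\int_0^uG\,g\cdot dY-\frac s2\int_0^uG^2|g|^2)$. The law of $G$ given $\cX_u$ is therefore Gaussian, with covariance operator
\[
K_u=\sum_{n\ge0}(-s)^nK(\chi_uK)^n .
\]
Here $\chi_u$ is multiplication by $|g|^2\mathbf 1_{[0,u]}$. Since $K\ge0$ and $0\le\chi_u\le1$, the kernel satisfies
\[
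|K_u(t,u)-K(t-u)|\le\Delta(t-u),\qquad\Delta=\sum_{n\ge1}s^nK^{*(n+1)},
\]
where $*$ denotes convolution on $\mathbb R$. Young's inequality gives $\|\Delta\|_{L^2}=O(s)$ and $s\|K+\Delta\|_{L^1}\le1/2$.

Let $m^G_t$ be the Gaussian filter, regarded as a functional of the record. Equation~\eqref{eq:fkk} gives
\[
m_t^G=\lambda\int_0^tK_u(t,u)\,g_u\cdot(dY_u-\lambda g_um_u^G\,du).
\]
This identity also holds under $\PP_T$, because the laws are equivalent. Subtract it from Eq.~\eqref{eq:mrep}. The difference $e_t=m_t-m_t^G$ obeys
\[
e_t=a_t-s\int_0^tK_u(t,u)|g_u|^2e_u\,du,\qquad
a_t=\lambda\int_0^t[C(t,u)-K_u(t,u)]\,g_u\cdot dB_u ,
\]
with $\|a_t\|_2\le\lambda(\rho_s+\|\Delta\|_{L^2})$. Iterate the pathwise inequality $|e_t|\le|a_t|+s\int_0^t(K+\Delta)(t-u)|e_u|\,du$ and then take norms. This gives $\|e_t\|_2\le2\lambda(\rho_s+\|\Delta\|_{L^2})$. Finally, Eq.~\eqref{eq:girsanov} for the two models yields
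\[
\KL(\PP_T\|\GG_T)=\frac s2\int_0^T\E\bigl[e_t^2|g_t|^2\bigr]dt\le2s^2T(\rho_s+\|\Delta\|_{L^2})^2 .
\]
This proves Eq.~\eqref{eq:gauss}. \qed

\section{Switching Drivers and Sharpness}

All systems in this appendix are additive.

\subsection{A lower bound from hidden labels}

Put $\Psi(x)=\frac12[x-\log(1+x)]$. This function is increasing for $x\ge0$, and $\Psi(x)\ge x^2/8$ on $[0,1]$.

\begin{lemma}
\label{lem:label}
Let $J$ be a finite-valued variable with entropy $H(J)$, such that $(J,F)$ is independent of $W$. For each value $j$, let $(e_{j,i})_i$ be a finite orthonormal family in $L^2[0,T]$, possibly empty. Put $x_{j,i}=s\,\E[(\int_0^Te_{j,i}F\,dt)^2\mid J=j]$. Then
\[
T\,D(\lambda)\ge\sum_j\Pr(J=j)\sum_i\Psi(x_{j,i})-H(J).
\]
\end{lemma}

\begin{proof}
Fix $j$ and drop it from the notation. The variables $\xi_i=\int e_i\,dY$ are independent standard normals under $\QQ_T$. Given $J=j$, they have second moments $1+x_i$. The exponential of
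\[
\sum_i\Bigl[\frac{x_i\,\xi_i^2}{2(1+x_i)}-\frac12\log(1+x_i)\Bigr]
\]
has mean one under $\QQ_T$. The variational formula for relative entropy therefore gives $\KL(\PP_T(\cdot\mid J=j)\|\QQ_T)\ge\sum_i\Psi(x_i)$. The average of the left side over $j$ is $\KL(\PP_T\|\QQ_T)$ plus the mutual information between $J$ and the record. The latter is at most $H(J)$. Now use Eq.~\eqref{eq:sup}.
\end{proof}

\subsection{Regimes and clocks}

A \emph{switching driver} is specified by a probability law $\nu$ on labels $a$, a bounded reset rate $\varepsilon(a)>0$, and a driver for each label, called its regime. Regime $a$ has covariance $K_a$ and entropy production $\sigma_a$. At rate $\varepsilon(a)$, a new label is drawn from $\varepsilon\nu/\int\varepsilon\,d\nu$, and its regime is started afresh in its stationary law. The label process is reversible with stationary law $\nu$. The whole process regenerates at each reset and is therefore ergodic. Given the labels and reset times, its pieces are independent and stationary, and the force is centered on each. Hence
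\begin{equation}
K(t)=\int e^{-\varepsilon(a)|t|}K_a(t)\,\nu(da),\qquad\sigma\le\int\sigma_a\,\nu(da).
\label{eq:switch}
\end{equation}
The second relation follows from the chain rule for relative entropy and data processing.

A \emph{clock} with frequency $\omega$, damping $\delta$ and reset rate $\varepsilon\le\delta/2$ is the regime
\[
d\phi=\omega\,dt+\sqrt{2(\delta-\varepsilon)}\,dW'\pmod{2\pi},\qquad F=\cos\phi ,
\]
where $W'$ is an independent Brownian motion. It contributes $\frac12e^{-\delta|t|}\cos\omega t$ to the first integrand in Eq.~\eqref{eq:switch}. Time reversal changes the sign of $\omega$, so Girsanov's formula gives
\begin{equation}
\sigma_a=\frac{\omega^2}{\delta-\varepsilon}\le\frac{2\omega^2}{\delta}.
\label{eq:clockcost}
\end{equation}
The reflection $\phi\to-\phi$ restores the sign and preserves $\cos\phi$. The force of a switching ensemble of clocks is thus time-reversible in law.

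\begin{lemma}
\label{lem:clock}
There are universal constants $c_1,C_1>0$ with the following property. Let $n\ge1$ be an integer. Suppose a set $A$ of clock labels has $\nu(A)=p>0$, and that on $A$ we have $\delta\le s$, $|\omega|\le ns$ and $\varepsilon\le\varepsilon_0$. If $s/\varepsilon_0\ge C_1\log(3n/p)$, then $D(\lambda)\ge c_1ps$.
\end{lemma}

\begin{proof}
Put $k=\lfloor s/\varepsilon_0\rfloor$ and $T=k/s$. If the initial label lies in $A$ and no reset occurs in $[0,T]$, let $J\in\{-n,\dots,n\}$ be the integer nearest to $\omega/s$. Otherwise let $J=\ast$. The probability $q$ that $J\ne\ast$ is at least $p/e$, and
\[
H(J)\le q\log\frac{e(2n+1)}q\le q\log\frac{e^2(2n+1)}p .
\]
Given $J=j$, the force is a mixture of stationary processes with covariances $\frac12e^{-\delta'|t|}\cos\omega t$, where $0<\delta'\le s$ and $|\omega-js|\le s$. On an interval $I$ of length $1/s$, each of them satisfies
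\[
\E\Bigl|\int_Ie^{-ijst}F_t\,dt\Bigr|^2
=\frac14\iint_{I\times I}e^{-\delta'|t-u|}\bigl[\cos((\omega-js)(t-u))+\cos((\omega+js)(t-u))\bigr]dt\,du
\ge\frac{\cos1}{4es^2}\ge\frac1{21s^2}.
\]
We bounded the first kernel pointwise and used that the second is positive definite. It follows that one of $\mathbf 1_I\cos(jst)$ and $\mathbf 1_I\sin(jst)$, after normalization, has $x\ge1/42$ in Lemma~\ref{lem:label}. Use one such function on each of $k$ disjoint intervals, and none for $J=\ast$. This gives $TD\ge qk\Psi(1/42)-H(J)$, which is at least $\frac12qk\Psi(1/42)$ when $C_1$ is large enough.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

With $y=(\sigma/Ss^2)^{1/3}$ as before, $\mathcal B$ is comparable to $\min\{s,s^2S(1+y)\}$.

The symmetric two-state driver with $f=\pm1$ and $K(t)=e^{-2|t|/S}$ is at equilibrium and has $S_F\le S$. Equation~\eqref{eq:quartic} gives $D\sim Ss^2/8$, so the coefficient $1/8$ is optimal. Apply Lemma~\ref{lem:label} to this driver with constant $J$, $T=\min\{S/2,1/s\}$ and the single function $T^{-1/2}$. Then $x\ge sT/e$, so $D\ge s^2T/(8e^2)$. This proves the claim when $y<1$ or $sS>1$.

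In the remaining case put
\[
n=\bigl\lfloor\min\{y,1/(sS)\}\bigr\rfloor\ge1,\qquad p=nsS/3\le1/3 .
\]
Take $n$ clocks, each of weight $p/n$, with damping $s$ and frequencies $s,2s,\dots,ns$. Give the remaining weight to a one-state regime with $f=0$. Use a common reset rate $\varepsilon\le s/2$ small enough for Lemma~\ref{lem:clock}. Comparing a sum with an integral, and using Eq.~\eqref{eq:clockcost}, we find
\[
S_F(\omega)\le\frac p{2n}\sum_{j\in\mathbb Z}\frac{s}{s^2+(\omega-js)^2}\le\frac{(1+\pi)p}{2ns}\le S,
\qquad
\int\sigma_a\,d\nu\le2pn^2s=\tfrac23n^3s^2S\le\sigma .
\]
Lemma~\ref{lem:clock} gives $D\ge c_1ps\ge\frac16c_1\min\{s^2Sy,s\}$, as required. \qed

\subsection{Proof of Theorem~\ref{thm:eq}(ii)}

In Eq.~\eqref{eq:cm}, $\mu$ has mass $v=K(0)\le1$, and $\int\alpha^{-1}\mu(d\alpha)=\infty$. Choose powers of two $1=a_1>a_2>\cdots$ such that
\[
\int_{(a_{n+1},a_n]}\alpha^{-1}\mu(d\alpha)\ge n .
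\]
Take labels $\alpha$ with law $\mu/v$. Put $\varepsilon(\alpha)=a_{n+2}^3$ on $(a_{n+1},a_n]$, and $\varepsilon(\alpha)=1$ for $\alpha>1$. In regime $\alpha$ the force is $\pm\sqrt v$, and its sign is redrawn uniformly at rate $\alpha-\varepsilon(\alpha)$. By Eq.~\eqref{eq:switch}, this ergodic driver has $\sigma=0$ and covariance exactly $K$.

Let $a_{n+2}<s\le a_{n+1}$ and $T=a_{n+2}^{-3}$. Divide $(a_{n+1},a_n]$ into dyadic intervals $I=(a,2a]$. Set $J=I$ if the initial label lies in $I$ and no reset occurs in $[0,T]$, and set $J=\ast$ otherwise. Then $\Pr(J=I)=\mu(I)/(ev)$. The number of intervals is at most $1/a_{n+2}$, so $H(J)\le1/a_{n+2}\le Ts^2$.

Given $J=I$, use the normalized indicators of the $2aT$ consecutive time intervals of length $1/(2a)$. Each has $x\ge sv/(2ea)$, and this lower bound is at most one. Lemma~\ref{lem:label} gives
\[
\frac{D(\lambda)}{s^2}\ge\sum_I\frac{\mu(I)}{ev}\,\frac{v^2}{16e^2a}-1\ge\frac{vn}{16e^3}-1 .
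\]
The right side diverges as $s\to0$. \qed

\section{Proof of the Coalescence Theorem}
\label{app:dark}

\subsection{Proof of Proposition~\ref{prop:fit} and of Theorem~\ref{thm:dark}(i) and (ii)}

By the innovation theorem and Girsanov's formula, the relative entropy from the stationary record to the OU law of rate $\tilde\gamma$ is
\[
\KL\bigl(X_0\,\|\,\mathcal N(0,1/2\tilde\gamma)\bigr)
+\frac12\int_0^T\E\Bigl(\E\bigl[\lambda F_t+(\tilde\gamma-\gamma)X_t\,\big|\,(X_u)_{0\le u\le t}\bigr]\Bigr)^2dt .
\]
The past of $X$ and the past increments of $Y$ carry the same information. The integrand therefore increases to $\E(\lambda m+(\tilde\gamma-\gamma)X_0)^2$, with $m$ as in Eq.~\eqref{eq:sup}. From $X_0=\int_{-\infty}^0e^{\gamma u}dY_u$ we obtain
\[
\E[mX_0]=\E[F_0X_0]=\lambda\hat K,\qquad \E X_0^2=\frac{1+2s\hat K}{2\gamma},
\]
where $\hat K\ge0$ because $K$ is positive definite. Minimizing the quadratic in $\tilde\gamma$ gives the stated rate and Eq.~\eqref{eq:fit}.

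At that rate, the fitted variance equals $\E X_0^2$. The variable $X_0$ has an independent Gaussian summand of variance $1/2\gamma$, so its differential entropy is at least that of the summand. The initial term is hence at most $\frac12\log(1+2s\hat K)\le s\hat K$. This proves Proposition~\ref{prop:fit}.

For $K(t)=\frac12e^{-\gamma|t|}$, Theorem~\ref{thm:eq}(i) gives $\Dfit=o(\lambda^4)$ when $\sigma=0$. Theorem~\ref{thm:main}(i) with $S=1/\gamma$ gives $\Dfit\le D=O(\lambda^{8/3})$ when $\sigma<\infty$. The finite-record bound and Pinsker's inequality complete parts (i) and (ii). \qed

\subsection{Clocks with an exactly Lorentzian spectrum}

Let the label $x$ be uniform on $[-\pi,\pi]$, and write $r=|\sin(x/2)|$. Define
\begin{equation}
\delta(x)=c_0\,r^3\bigl(1+\log(1/r)\bigr)^2,\qquad\varepsilon(x)=\tfrac12c_0\,r^3 ,
\label{eq:delta}
\end{equation}
with $c_0$ chosen so that $\delta$ has mean $\gamma$. The single label $x=0$ is discarded. With $\delta(0)=0$, the function $\delta$ is even, periodic and twice continuously differentiable. Its Fourier series $\delta=\gamma+\sum_{n\ge1}\beta_n\cos nx$ therefore has $\sum n^4\beta_n^2<\infty$, and hence $\sum n|\beta_n|<\infty$. Assign to label $x$ the clock with damping $\delta(x)$, reset rate $\varepsilon(x)$ and frequency
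\[
\omega(x)=\sum_{n\ge1}\beta_n\sin nx .
\]
The function $\Lambda(z)=\gamma+\sum\beta_nz^n$ is analytic in the unit disk and continuous on its closure, with $\Lambda(e^{ix})=\delta(x)+i\omega(x)$. By Eq.~\eqref{eq:switch} and the mean value property,
\[
K(t)=\frac12\operatorname{Re}\int_{-\pi}^{\pi}e^{-\Lambda(e^{ix})|t|}\,\frac{dx}{2\pi}=\frac12e^{-\Lambda(0)|t|}=\frac12e^{-\gamma|t|}.
\]
Since $|\omega(x)|\le|x|\sum n|\beta_n|$, the ratio $\omega^2/\delta$ is $O(1/(|x|\log^2|x|))$ near zero. It is thus integrable, and Eqs.~\eqref{eq:switch} and \eqref{eq:clockcost} give $\sigma<\infty$.

For small $s$, the set $A=\{\delta\le s\}$ has the form $\{r\le r_s\}$ with $r_s\asymp s^{1/3}\log^{-2/3}(1/s)$. Its weight is $p\asymp r_s$, and on it $\varepsilon\le\varepsilon_0\asymp s/\log^2(1/s)$. The frequencies are bounded, so we may take $n=O(1/s)$. Then $s/\varepsilon_0\asymp\log^2(1/s)$ eventually exceeds $C_1\log(3n/p)=O(\log(1/s))$. Lemma~\ref{lem:clock} gives $D\ge c_1ps$. By Eq.~\eqref{eq:fit}, refitting subtracts only $O(s^2)$, which proves Eq.~\eqref{eq:bright}.

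If $r^3$ is replaced by $r^q$ with $q>3$ in both parts of Eq.~\eqref{eq:delta}, the same argument gives the same covariance and $\Dfit\ge c_q\lambda^{2+2/q}\log^{-2/q}(1/\lambda)$ for small $\lambda$. These are the drivers with onset exponent close to $2$.

\subsection{An explicit test}

Put $\ell=\log(1/\lambda)$, $T=\lambda^{-8/3}\ell^6$ and $T_0=\ell^{3/2}/\lambda^2$. From the record, form $dY=dX+\gamma X\,dt$. Cut $[0,T]$ into consecutive windows $I$ of length $T_0$, discarding any remainder. Take a frequency grid of spacing $\lambda^3$ covering the bounded range of $\omega$. The test is a scan: it rejects if
\[
\Bigl|\int_Ie^{-i\omega't}\,dY_t\Bigr|>\frac{\lambda T_0}4
\]
for some window $I$ and some grid frequency $\omega'$.

\emph{False alarms.} Under the OU law of rate $\tilde\gamma$, the noise $dY$ is Gaussian, with spectral density at most $M=\max\{1,\gamma^2/\tilde\gamma^2\}$. The real and imaginary parts of each integral have variance at most $MT_0$. Each comparison thus rejects with probability at most $4\exp(-\ell^{3/2}/64M)$. There are $e^{O(\ell)}$ comparisons, so the false-alarm probability tends to zero.

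\emph{Power.} The harmonic function $\operatorname{Re}\Lambda$ is positive in the disk and vanishes at $1$. Harnack's inequality gives $\Lambda(z)\ge\gamma(1-z)/2$ for $0<z<1$. Hence $\frac{d\omega}{dx}(0)=\sum n\beta_n\le-\gamma/2$, so $|\omega(x)|\asymp|x|$ near zero. Consider the labels
\[
A'=\bigl\{\lambda^2/(2\ell^2)\le\delta\le\lambda^2/\ell^2\bigr\}.
\]
On $A'$ we have $r\asymp r_*:=\lambda^{2/3}\ell^{-4/3}$, and $\nu(A')\asymp r_*$. A reset selects $A'$ with probability of order $r_*^4$, and $Tr_*^4=\ell^{2/3}\to\infty$.

After the first reset, the regimes are independent and identically distributed, with a finite mean duration that does not depend on $\lambda$. By the law of large numbers, there is $c_2>0$ such that the first $c_2T$ of them end before $T$ with probability tending to one. With probability tending to one, one of these has its label in $A'$. Consider the first regime after the first reset with such a label.

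Uniformly on $A'$, we have $\varepsilon T_0\to0$, $\delta T_0\to0$ and $|\omega|T_0\to\infty$. With probability tending to one, this regime lasts longer than $2T_0$, and its first $2T_0$ time units contain a window $I$. On $I$, its phase differs from uniform rotation by $o(1)$, uniformly in probability. Since $\lambda^3T_0\to0$, the grid frequency $\omega'$ nearest to $\omega$ gives
\[
\Bigl|\int_Ie^{-i\omega't}F_t\,dt\Bigr|=\bigl(\tfrac12+o(1)\bigr)T_0\qquad\text{in probability}.
\]
The pair $(I,\omega')$ is independent of $W$. The noise contribution is therefore of order $\sqrt{T_0}=o(\lambda T_0)$, and the test rejects with probability tending to one. This completes Theorem~\ref{thm:dark}(iii). \qed

\end{document}
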